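# One Match Decides: The Repetition Complexity of Top-K Ranking from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study top-K ranking of n items when no pair may be compared more than m times. Comparisons are independent, and each top-K item beats each remaining item with probability at least $1/2+\sqrt\Delta$, where Δ is known. All other comparison probabilities are arbitrary. Let $q_m$ be the error probability of a single majority vote over m comparisons with this margin. We show that the minimax probability of missing the top-K set is $\Theta(q_m)$, uniformly in n and K. A simple algorithm attains this with $O(n\log(\min\{K,n-K\}/q_m)/\Delta)$ comparisons in total. If the margin also holds among the top K items, the minimax error for sorting them is $\Theta(\min\{1,Kq_m\})$. Finally, when $m\Delta\le 1/100$, the minimax expected number of misclassified items is $\Theta(\min\{K,n-K,1/(m\Delta)\})$. It is attained in polynomial time by an algorithm that may compare all pairs.

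## 1. Introduction

The standard remedy for a noisy comparison is to repeat it. Yet repetition is often the scarce resource. A panel of m judges can assess many different pairs, but it can give only m independent opinions on any one of them.

(Mohajer et al., 2017) built an active top-K algorithm around a single repetition parameter m. It runs single-elimination tournaments and a heap, and it settles each comparison by a majority of m trials. Their model is notably permissive: pairs that do not affect the answer need no separation at all. They showed that
$$m=O\!\left(\frac{\max\{\log K,\log\log n\}}{\Delta}\right) \tag{1}$$
gives error $1/\mathrm{poly}(\log n)$, both for *partitioning* (finding the top-K set) and for *sorting* (finding it in order). Their tournament needs the $\log\log n$ term even for constant success probability, because the best item must win $\log_2 n$ consecutive matches.

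This raises two questions. (a) How many repetitions of a pair does *any* algorithm need in this model? (b) What can be recovered with fewer?

**Contribution.** For partitioning, the required number of repetitions depends on neither n nor K. Up to a universal constant factor in the error probability, the whole top-K set can be found as reliably as the winner of one m-trial match (Theorem 1). For sorting, the $\log K$ term is necessary and n again plays no role (Theorem 2). When $m\Delta$ is small, including the case m = 1, the optimal expected number of misclassified items is of order $\min\{K,n-K,1/(m\Delta)\}$, and a polynomial-time algorithm attains it (Theorem 3).

The main difficulty is selection bias. For fixed m and large n, many matches between top items and the rest end wrongly, and they cannot be replayed. An algorithm that narrows its attention to a few borderline items may therefore retain exactly the pairs with misleading outcomes. Our first algorithm removes items by a rule so insensitive to any one pair that survival at most doubles the error probability of a match. When $m\Delta$ is small there is a second difficulty: win counts are dominated by the arbitrary comparisons inside each side. We cancel their effect with an online semidefinite procedure.

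**Related work.** With unlimited repetition, (Feige et al., 1994) determined the order of the sample complexity of noisy selection. Later work includes (Braverman et al., 2016; Ren et al., 2020; Goldberger & Rudi, 2026), and (Saad et al., 2026) for Condorcet winners. These papers minimize the number of samples or rounds and place no cap on a pair. (Aiyer & Shao, 2026) study a repetition budget for a different problem, ranking under heterogeneity.

Closest to our setting is sorting without resampling (Braverman & Mossel, 2008; Klein et al., 2011; Mao et al., 2018; Geissmann et al., 2025), which we discuss in Section 3.2.

We use several known ideas. Shrinking a window of undecided items comes from the literature on sorting without resampling. Controlling selection bias through the stability of likelihoods comes from differential privacy (Dwork et al., 2015). Lemma 2 is a variant of Bernoulli cloning (Brennan et al., 2019). Lemma 3 adapts the log-determinant method of (Christiano, 2014), which followed (Hazan et al., 2012). The rounding by scores in Lemma 4 is in the spirit of (Balcan et al., 2008).

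## 2. Problem Formulation

**Comparison model.** Fix $1\le K\le n-1$ and a known $\Delta\in(0,1/4)$. Write $\gamma=\sqrt\Delta$ and $\bar K=\min\{K,n-K\}$. Item i wins a comparison against item j with probability $P_{ij}=1-P_{ji}$, independently of all other comparisons. A set $T\subset[n]$ is *dominant* if
$$P_{ij}\ge \tfrac12+\gamma\qquad\text{for all } i\in T,\ j\notin T. \tag{2}$$
A *partitioning instance* has a dominant set T of size K. A *sorting instance* has dominant sets $T_1\subset\dots\subset T_K$ with $|T_k|=k$. These sets are unique, and the task is to find them. No transitivity is assumed.

In the notation of (Mohajer et al., 2017), this covers sorting with $\Delta_{K,\mathsf S}\ge\Delta$, and partitioning with $\Delta_{K,\mathsf P}\ge\Delta$ under strong stochastic transitivity. It also covers the *uniform noise model*, where the items have an unknown total order and the better item of each pair wins with probability exactly $1/2+\gamma$.

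**Repetition cap.** An algorithm is *m-capped* if it compares no pair more than m times. It may be adaptive and randomized. Equivalently, each pair e has an independent *record* $R_e$, consisting of m outcomes and a fair tie-breaking bit. The algorithm pays for an outcome when it first reads it.

An *r-match*, for $r\le m$, is decided by the majority of the first r outcomes, with the bit breaking ties. A *cross pair* has exactly one item in T. It is *upset* in a match if that item loses. This happens with probability at most
$$q_r=\mathbb P\{\mathrm{Bin}(r,\tfrac12+\gamma)<r/2\}+\tfrac12\,\mathbb P\{\mathrm{Bin}(r,\tfrac12+\gamma)=r/2\}.$$
The number $q_r$ is the Bayes error for testing bias $+\gamma$ against bias $-\gamma$ from r samples. The Bhattacharyya bounds give
$$\tfrac14(1-4\Delta)^r\le q_r\le(1-4\Delta)^{r/2}\le e^{-2r\Delta}. \tag{3}$$

**Performance metrics.** We consider the probability $P_e$ of a wrong answer. For partitioning we also consider the expected number $\mathbb E|\hat T\triangle T|$ of misclassified items. Throughout, c and C denote positive universal constants.

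## 3. Main Results

**Theorem 1 (Partitioning).** *For all n, K, m and Δ, there is an m-capped algorithm that makes at most*
$$C\,\frac{n\ln(\bar K/q_m)}{\Delta} \tag{4}$$
*comparisons and has $P_e\le Cq_m$ on every partitioning instance. Every m-capped algorithm has $P_e\ge q_m$ on some uniform noise instance.*

**Theorem 2 (Sorting).** *For all n, K, m and Δ, there is an m-capped algorithm that makes at most $C(n+K\ln K)\ln(K/q_m)/\Delta$ comparisons and has $P_e\le CKq_m$ on every sorting instance. Every m-capped algorithm has $P_e\ge\frac13\min\{1,Kq_m\}$ on some uniform noise instance.*

**Theorem 3 (Few repetitions).** *Suppose $m\Delta\le1/100$. There is a polynomial-time m-capped algorithm, which may compare all pairs, such that on every partitioning instance*
$$\mathbb E|\hat T\triangle T|\le C\min\left\{\bar K,\frac1{m\Delta}\right\}.$$
*Every m-capped algorithm has $\mathbb E|\hat T\triangle T|\ge c\min\{\bar K,1/(m\Delta)\}$ on some uniform noise instance.*

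Section 4 proves the upper bounds and Section 5 the lower bounds. Our constants are large, and we have not tried to optimize them.

### 3.1. Consequences

**The optimal number of repetitions:** Let $m^*$ be the least cap that permits worst-case error δ. For fixed Δ, Cramér's theorem gives $q_m=(1-4\Delta)^{m/2+o(m)}$. Hence, as $\delta\to0$ and uniformly in n and K,
$$m^*_{\rm partition}=(2+o(1))\frac{\ln(1/\delta)}{\ln\frac1{1-4\Delta}},\qquad m^*_{\rm sort}=(2+o(1))\frac{\ln(K/\delta)}{\ln\frac1{1-4\Delta}}.$$
If $\Delta\le1/5$ varies with n, then (3) shows that partitioning with vanishing error is possible exactly when $m\Delta\to\infty$, however slowly.

**Total sample size:** Let $\Delta\le1/5$ and $\delta\le1/2$, and take the least m for which Theorem 1 guarantees error δ. Then (4) is $O(n\log(\bar K/\delta)/\Delta)$. For fixed Δ, this is the order that (Feige et al., 1994) proved optimal for selection with unlimited repetition.

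### 3.2. Comparison to Related Work

Relative to (1), the $\log K$ term disappears for partitioning. For both tasks, a $\log\log n$ term arises only from choosing $\delta=1/\mathrm{poly}(\log n)$.

For sorting without resampling at a constant noise level, (Braverman & Mossel, 2008) obtain maximum displacement $O(\log n)$ and total displacement $O(n)$. (Geissmann et al., 2025) achieve both in $O(n\log n)$ time, for a common error probability below 1/4 or unequal ones below 1/11. (Mao et al., 2018) show that the minimax total displacement from one comparison per pair is $\Theta(\min\{n/\Delta,n^2\})$ for Δ bounded away from 1/4, using an estimator that is not efficient.

These results assume a total order with a margin on *every* pair, and a bound on total displacement controls the partitioning error on average over K. Theorems 1 and 3 hold for each K and need a margin only across that one cut. Inside each side, the comparisons may be fair coins, deterministic cycles, or any mixture of the two.

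## 4. Proposed Ranking Algorithms

Both partitioning algorithms maintain a *window* W of $N=|W|$ undecided items and a *quota* k of items still to be accepted. Initially $W=[n]$ and $k=K$.

### 4.1. Top-K Partitioning: Removing One Item at a Time

Write $q=q_m$. We may assume $\ln(1/q)\ge34$, since otherwise an arbitrary answer satisfies Theorem 1 with $C=e^{34}$. For $200<N\le n$, define
$$L_N=\ln\frac1q+\ln\min\Big\{N^2,\frac{\bar Kn}{N}\Big\},\qquad \ell_N=\min\{N-1,\lceil128L_N\rceil\},$$
$$r_N=\min\Big\{m,\Big\lceil\frac{8(1+L_N/\ell_N)}{\Delta}\Big\rceil\Big\}.$$
These choices ensure that
$$\ln(1/q_{r_N})\ge16(1+L_N/\ell_N). \tag{5}$$
If $r_N<m$, this follows from (3). If $r_N=m$ and $\ell_N\ge128L_N$, the right side is below 17. If $r_N=m$ and $\ell_N=N-1\ge200$, the right side is at most $17+0.08\ln(1/q)\le\ln(1/q)$.

> **Algorithm 1: DROP**
>
> While $N>200$ and $0<k<N$, perform the following *trial*.
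>
> 1. Choose $v\in W$ uniformly, and choose $\ell_N$ distinct opponents uniformly from $W\setminus\{v\}$. Read the $r_N$-matches between v and these opponents.
> 2. If $k\le N/2$, let $\theta=(N-k)/(N-1)$ and let x be the fraction of these matches that v won. Reject v with probability $(3\theta/4-x)_+$.
> 3. Otherwise, let $\theta=k/(N-1)$ and let x be the fraction that v lost. With probability $(3\theta/4-x)_+$, accept v and decrease k by one.
>
> After the loop, if $k\in\{0,N\}$, the remaining decisions are forced. Otherwise read all m-matches inside W and accept the k items with the most wins.

An accepted or rejected item leaves W. A pair that is chosen again reuses its record, so DROP is m-capped. We add a rule that limits the number of trials at the end of this subsection.

**Selection bias:** Fix a state $(W,k)$ and all records R. Let $f(v)$ be the probability that a trial removes v, given that it chose v, and let $F=\sum_{v\in W}f(v)$. If $F>0$, the next item removed is v with probability $f(v)/F$. We say that the run *fails at size N* if it is in the loop at that size and either $F<N/32$ or its next decision is wrong.

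A *correct history* is a sequence $h=(v_n,\dots,v_{N+1})$ of removals by the loop in which every decision agrees with T. It determines all states visited. Define
$$\Lambda_h(R)=\prod_{j=N+1}^{n}\frac{f_j(v_j)}{\max\{F_j,\ j/32\}},$$
where $f_j$ and $F_j$ refer to the state of size j. Given R, the probability of following h without failure is at most $\Lambda_h(R)$. Also, $\sum_h\Lambda_h(R)\le1$ over the correct histories of any fixed length.

When $\mathbb E\Lambda_h>0$, let $\mathbb P_h$ be the law of the records reweighted by $\Lambda_h/\mathbb E\Lambda_h$.

**Lemma 1.** *Let h be a correct history leading to the window W, and let $r\le m$. Under $\mathbb P_h$, any s distinct cross pairs inside W are all upset in their r-matches with probability at most $(2q_r)^s$.*

*Proof.* The claim is immediate if h is empty. Otherwise $N=|W|\ge200$. Change the record of one pair e inside W arbitrarily. No numerator of $\Lambda_h$ changes, because $f_j(v_j)$ depends only on pairs containing $v_j$, and $v_j\notin W$.

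In $F_j$, only the terms of the two endpoints of e change. Each changes by at most $1/(j-1)$: the other endpoint is sampled with probability $\ell_j/(j-1)$, and then x moves by at most $1/\ell_j$. Hence $\Lambda_h$ changes by a factor of at most
$$\prod_{j>N}\Big(1+\frac{64}{j(j-1)}\Big)\le e^{64/N}<2.$$
Under $\mathbb P_h$, conditionally on all other records, a cross pair e is therefore upset with probability at most $2q_r$. The chain rule completes the proof. ∎

Suppose that the loop is still running after h, and fix any set of at most M cross pairs inside W. Lemma 1, a union bound over subsets and (5) give
$$\mathbb P_h\{\text{more than } M/16 \text{ of their } r_N\text{-matches are upsets}\}\le2^M(2q_{r_N})^{M/16}\le e^{-ML_N/\ell_N}. \tag{6}$$

**Error probability:** We bound the chance of failure at this state. Assume $k\le N/2$; the other case follows by reversing all comparisons and exchanging T with its complement. Since h is correct, $k=|W\cap T|$. Also $1/2<\theta\le1$.

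First we show that F is rarely small. Let U be the number of cross pairs in W that are upset in their $r_N$-matches. The items of $W\setminus T$ win $\binom{N-k}2+U$ of the $r_N$-matches in W. Jensen's inequality gives
$$F\ge\frac{3\theta}4(N-k)-\frac{\binom{N-k}2+U}{N-1}\ge\frac N{16}-\frac U{N-1}.$$
Thus $F<N/32$ requires $U>\binom N2/16$. By (6), this has $\mathbb P_h$-probability at most $e^{-NL_N/2}\le q/N^2$.

Next consider $v\in W\cap T$. A fraction θ of its possible opponents lie outside T. A trial can reject v only in one of two cases.

- Fewer than $7\theta\ell_N/8$ sampled opponents lie outside T. This is impossible if $\ell_N=N-1$. Otherwise, Hoeffding's inequality for sampling without replacement bounds its probability by $e^{-\ell_N/128}\le e^{-L_N}$.
- More than $\theta\ell_N/8>\ell_N/16$ sampled matches are upsets. By (6), this has probability at most $e^{-L_N}$.

So $\mathbb E_hf(v)\le2e^{-L_N}$. Since $k\le\min\{\bar K,N/2\}$, the definition of $L_N$ yields
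$$\mathbb E_h\Big[\mathbb 1\{F<N/32\}+\frac{32}N\sum_{v\in W\cap T}f(v)\Big]\le q\Big(\frac{33}{N^2}+\frac{64}n\Big).$$
Multiplying by $\mathbb E\Lambda_h$ and summing over h shows that the right side bounds the probability of a first failure at size N. Summing over N, the loop fails with probability at most $65q$.

The final round robin contains at most $10^4$ cross pairs. By Lemma 1, the probability of reaching it without failure and finding an upset there is at most $2\cdot10^4q$. If there is no upset, each item of $W\cap T$ wins at least $N-k$ matches and every other item wins at most $N-k-1$. The output is then correct.

**Sample size:** Charge $L_N$ for each trial at size N, and let $L_*=\ln(1/q)+2\ln n$, so that $L_N\le L_*$. We stop DROP with an arbitrary K-set if its total charge would exceed
$$\Sigma=64\sum_NL_N+64L_*\ln(1/q).$$

Consider the run without this rule. Let $J_N$ be the number of trials at size N if that size is reached without failure and $F\ge N/32$ there, and let $J_N=0$ otherwise. Given the records and the past, $J_N$ is dominated by a geometric variable of mean 32. Its conditional moment generating function is therefore at most $(1-32s)^{-1}\le e^{64s}$ for $0\le s\le1/64$. Taking $s=L_N/(64L_*)$ and applying Markov's inequality gives $\mathbb P\{\sum_NJ_NL_N>\Sigma\}\le q$. The stopping rule thus adds at most q to the error.

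A trial reads at most $\ell_Nr_N\le CL_N/\Delta$ outcomes. By (3), the final round robin reads at most $Cm\le C\ln(1/q)/\Delta$. Moreover,
$$\sum_NL_N\le n\ln(\bar K/q)+\sum_{N\le n}\ln(n/N)\le n\ln(\bar K/q)+n.$$
If $\ln(1/q)\le n$, then $L_*\le3n$ and (4) follows.

If $\ln(1/q)>n$, then $\ell_N=N-1$ and $r_N\le C\ln(1/q)/(N\Delta)$ for every N. Number the items so that the window of size N is $[N]$. The loop reads a pair $i<j$ only at sizes $N\ge j$, so it reads at most $C\ln(1/q)/(j\Delta)$ distinct outcomes of that pair. Summing over pairs gives (4) again. This proves the upper bound of Theorem 1. ∎

### 4.2. Top-K Sorting

Use DROP to find $T_K$. Then split $T_K$ recursively into upper and lower halves, again with DROP. All K calls share the same records, so the cap is respected.

If the result is wrong, the first wrong call received a true interval of the ranking, or all of $[n]$. There are K such inputs. They are fixed in advance, and each is a partitioning instance. Theorem 1 and a union bound give $P_e\le CKq_m$, with no need for independence between calls.

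The first call costs at most $Cn\ln(K/q_m)/\Delta$ comparisons. Each of the $\lceil\log_2K\rceil$ later levels costs at most $CK\ln(K/q_m)/\Delta$. This proves the upper bound of Theorem 2. ∎

### 4.3. Partitioning with Few Repetitions

Assume $m\Delta\le1/100$. Let $Y_{ij}=-Y_{ji}\in\{\pm1\}$ be the result of the m-match between i and j, with $+1$ meaning that i wins. For $i\in T$ and $j\notin T$,
$$\mathbb EY_{ij}\ge\mu:=1-2q_m\ge\tfrac13\sqrt{m\Delta}. \tag{7}$$
To verify the last inequality for $m=2s+1$, note that the derivative in p of $\mathbb P\{\mathrm{Bin}(m,p)>s\}$ is $m\binom{2s}s(p(1-p))^s$. This is at least $\sqrt m/4$ on $[1/2,1/2+\gamma]$, so $\mu\ge\gamma\sqrt m/2$. For even m, use $q_m\le q_{m-1}$.

It now suffices to output a K-set with $O(\mu^{-2})$ expected mistakes, because any K-set makes at most $2\bar K$. We first split each result into several weaker copies that can be used one after another.

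**Lemma 2.** *Let $\nu_1,\dots,\nu_s>0$ have sum at most $\mu/2$. One can efficiently generate signs $y_1,\dots,y_s$ from a sign Y so that, whenever $\mathbb EY\ge\mu$,*
$$\mathbb E[y_t\mid y_1,\dots,y_{t-1}]\ge\nu_t\qquad\text{for every } t.$$
*The construction commutes with negating all signs.*

*Proof.* Let $Q_\pm$ be the product laws on $\{\pm1\}^s$ with means $\pm\nu_t$. Then
$$\frac{|Q_+(y)-Q_-(y)|}{Q_+(y)+Q_-(y)}=\Big|\tanh\sum_ty_t\operatorname{artanh}\nu_t\Big|\le2\sum_t\nu_t\le\mu.$$
Hence $\frac12(Q_++Q_-)+\frac Y{2\mu}(Q_+-Q_-)$ is a probability law. Its prefix marginals are explicit, so we can draw y from it one coordinate at a time. It has the stated symmetry.

If $\mathbb EY=\rho\mu$ with $\rho\ge1$, then y has law $aQ_+-bQ_-$, where $a=(\rho+1)/2$ and $b=(\rho-1)/2\ge0$. For any prefix $y_{<t}$ of positive probability,
$$\mathbb E[y_t\mid y_{<t}]=\nu_t\,\frac{aQ_+(y_{<t})+bQ_-(y_{<t})}{aQ_+(y_{<t})-bQ_-(y_{<t})}\ge\nu_t.\qquad∎$$

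The next lemma is deterministic. The weight $\omega_{ji}$ can be read as a prediction that j belongs above i. Pairs inside A, or inside its complement, do not appear in the conclusion.

**Lemma 3.** *Let $|V|=N\ge2$ and $\varepsilon\in(0,1]$. There is a procedure that reads arbitrary signs $y_{ij}=-y_{ji}$ on the pairs of V, once each and in an adaptive order. Before reading a pair, it fixes weights $\omega_{ij},\omega_{ji}\ge0$ with sum 1. For every $A\subset V$ with $|A|\le\varepsilon N$,*
$$\sum_{i\in A,\ j\notin A}y_{ij}\,\omega_{ji}\le C\varepsilon^{3/4}N^{3/2}. \tag{8}$$

*Proof.* We may assume $\varepsilon N\ge1$, as otherwise A is empty. Set $\alpha=\sqrt\varepsilon$ and $\eta=1/(16\varepsilon^{1/4}\sqrt N)\le1/16$. Define
$$\mathcal Z=\{Z\succeq0:\ Z_{ij}\le Z_{ii}\le1\ \text{for all } i,j,\quad \operatorname{tr}Z\le\varepsilon N\},$$
$$X_{ij}(Z)=Z_{ii}-Z_{ij},\qquad\Phi(Z)=\ln\det(I+Z/\alpha).$$
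On $\mathcal Z$ we have $X_{ij}\ge0$ and $0\le\Phi\le\sqrt\varepsilon N$.

At step t, let $Z_t$ maximize $H_t=\Phi+\eta\sum_{s<t}g_s$ over $\mathcal Z$, where the linear functions $g_s$ come from earlier steps. Choose an unread pair $\{i,j\}$ minimizing $(Z_t)_{ii}+(Z_t)_{jj}$. Set
$$\omega_{ij}=\frac{X_{ij}(Z_t)}{X_{ij}(Z_t)+X_{ji}(Z_t)},\qquad\omega_{ji}=1-\omega_{ij},$$
with $0/0=1/2$. Read $y_{ij}$ and define
$$g_t(Z)=y_{ij}\big(\omega_{ji}X_{ij}(Z)-\omega_{ij}X_{ji}(Z)\big).$$
By construction, $g_t(Z_t)=0$.

The matrix $Z_A=\mathbf 1_A\mathbf 1_A^\top$ lies in $\mathcal Z$, and $X_{ij}(Z_A)=\mathbb 1\{i\in A,\,j\notin A\}$. So the left side of (8) equals $\sum_tg_t(Z_A)$. Telescoping the inequality $H_{t+1}(Z_{t+1})\le H_t(Z_t)+\eta g_t(Z_{t+1})$ gives
$$\sum_tg_t(Z_A)\le\frac{\sqrt\varepsilon N}\eta+\sum_tg_t(Z_{t+1}). \tag{9}$$

Fix t. Let $D=Z_{t+1}-Z_t$ and $B=\alpha I+Z_t$. Let $\xi_a>-1$ be the eigenvalues of $B^{-1/2}DB^{-1/2}$, and let $d=(\sum_a\xi_a^2)^{1/2}$. Optimality of $Z_{t+1}$, followed by first-order optimality of $Z_t$, gives
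$$\eta g_t(D)\ge H_t(Z_t)-H_t(Z_{t+1})\ge\sum_a\big(\xi_a-\ln(1+\xi_a)\big)\ge\frac{d^2}{2(1+d)}.$$
Put $w_t=\max\{B_{ii},B_{jj}\}\le2$. Since $|D_{ab}|\le d\sqrt{B_{aa}B_{bb}}$ for all a and b, we have $g_t(D)\le2w_td$. It follows that $d/(1+d)\le4\eta w_t\le1/2$. Hence $d\le1$, and then $d\le8\eta w_t$. Therefore
$$g_t(Z_{t+1})=g_t(D)\le16\eta w_t^2.$$

When M pairs remain unread, the chosen pair satisfies $(Z_t)_{ii}+(Z_t)_{jj}\le\varepsilon N^2/M$, by averaging and the trace constraint. Thus
$$\sum_tw_t^2\le\alpha^2N^2+2\sum_{M\ge1}\min\{1,(\varepsilon N^2/M)^2\}\le5\varepsilon N^2.$$
The right side of (9) is at most $\sqrt\varepsilon N/\eta+80\eta\varepsilon N^2=21\varepsilon^{3/4}N^{3/2}$. ∎

**Remark 1.** The procedure can be run in polynomial time. The set $\mathcal Z$ contains a ball of inverse-polynomial radius around $(\varepsilon/2)I$, and $H_t$ is $(N+1)^{-2}$-strongly concave in the Frobenius norm. Convex programming therefore finds a feasible point within $N^{-2}$ of $Z_t$ in every entry. If this point is used to choose the pair and its weights, then $|g_t(Z_t)|\le2N^{-2}$, and the bound on $w_t$ increases by at most $2N^{-2}$. Only the constant in (8) changes.

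A *pass* on V with parameter ε runs this procedure and gives each item v the score $\sum_{u\ne v}\omega_{vu}$. It returns the set $V'$ of the $\lfloor N/10\rfloor$ items with the lowest scores.

**Lemma 4.** *Let $N\ge10$, $\varepsilon\le3/5$ and $|A|\le\varepsilon N$. Suppose that each $y_{ij}$ with $i\in A$ and $j\notin A$ has conditional mean at least $\nu>0$, given everything read before it. For every $u>0$, with probability at least $1-e^{-u}$,*
$$\frac{|A\cap V'|}{|V'|}\le C\Big(\frac{\varepsilon^{3/4}}{\nu\sqrt N}+\frac u{\nu^2N^2}\Big).$$

*Proof.* Let $\Gamma=\sum_{i\in A,j\notin A}\omega_{ji}$. For each pair in this sum, Hoeffding's lemma gives
$$\mathbb E[e^{-\nu y_{ij}\omega_{ji}}\mid\text{past}]\le e^{-\nu^2\omega_{ji}+\nu^2\omega_{ji}^2/2}\le e^{-\nu^2\omega_{ji}/2}.$$
Hence $\exp\big(\nu^2\Gamma/2-\nu\sum_{i\in A,j\notin A}y_{ij}\omega_{ji}\big)$ has mean at most 1. By Markov's inequality and (8), with probability at least $1-e^{-u}$,
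$$\Gamma\le C\varepsilon^{3/4}N^{3/2}/\nu+2u/\nu^2.$$
Since $|V'|\ge N/20$, it remains to show that $|A\cap V'|\le15\Gamma/N$.

Let $b=N-|A|\ge2N/5$, so that $|V'|\le b/4$. If $\Gamma>b^2/8$, then $|V'|\le2\Gamma/b$ and we are done. Otherwise, let τ be the largest score in $V'$. The scores of the items outside A sum to $\binom b2+\Gamma\le5b^2/8$, and at least $3b/4$ of them are at least τ. So $\tau\le5b/6$. Every $i\in A\cap V'$ then has $\sum_{j\notin A}\omega_{ji}\ge b-\tau\ge b/6$. Thus $|A\cap V'|\le6\Gamma/b\le15\Gamma/N$. ∎

Let $C_*\ge10^4$ be a sufficiently large constant, and define
$$\nu_N=\mu(\mu^2N)^{-1/20},\qquad z_N=\nu_N^2N=(\mu^2N)^{9/10}.$$

> **Algorithm 2: PEEL**
>
> While $N>C_*/\mu^2$, perform the following *stage*, with $z=z_N$.
>
> 1. Set $V_0=W$ and $(\varepsilon_0,\dots,\varepsilon_4)=(3/5,\ z^{-2/5},\ z^{-3/4},\ z^{-1},\ z^{-6/5})$.
> 2. For $t=0,1,2,3$, let $V_{t+1}$ be the result of a pass on $V_t$ with parameter $\varepsilon_t$. Each pass uses the next copy of the signs from Lemma 2, with bias $\nu_N$. If $k>N/2$, negate these signs.
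> 3. If $k\le N/2$, reject all of $V_4$. Otherwise accept all of $V_4$ and decrease k by $|V_4|$.
>
> Finally, accept any k of the remaining items.

**The algorithm is well defined:** A stage changes N to $N-\lfloor N/10^4\rfloor$. The window sizes are therefore known in advance and decrease geometrically. The biases of all copies sum to
$$4\sum_N\nu_N\le C\mu C_*^{-1/20}\le\mu/2,$$
where the sum is over the stage sizes. So we can apply Lemma 2, independently for each pair. By independence across pairs, its conditional bounds remain valid given everything read about other pairs.

The quota always stays in $[0,N]$, so the output has exactly K items. There are $O(\log n)$ stages, so the running time is polynomial.

**Mistakes in one stage:** Call a stage *good* if at most $N/10$ items were misclassified before it. In a good stage, $\big||W\cap T|-k\big|\le N/10$. Let $A=W\cap T$ if $k\le N/2$, and let $A=W\setminus T$ otherwise. Then $|A|\le3N/5$, the signs used in the stage favor A, and the stage makes $|A\cap V_4|$ mistakes.

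Apply Lemma 4 with $u=2\ln z$. For $t\le3$ we have $|V_t|\ge N/20^3$, and also $N\ge z$. If $|A\cap V_t|\le\varepsilon_t|V_t|$, then except with probability $z^{-2}$,
$$\frac{|A\cap V_{t+1}|}{|V_{t+1}|}\le C\Big(\varepsilon_t^{3/4}z^{-1/2}+\frac{\ln z}{z^2}\Big)\le\varepsilon_{t+1}.$$
The last inequality holds for large $C_*$, because $\varepsilon_t^{3/4}z^{-1/2}\le z^{-1/20}\varepsilon_{t+1}$ for each of the four values of t. Conditionally on the past, the expected number of mistakes in a good stage is thus at most
$$Nz^{-6/5}+4Nz^{-2}\le5\mu^{-2}(\mu^2N)^{-2/25}.$$
Summing over the geometrically decreasing sizes, all good stages together make $O(\mu^{-2})$ mistakes in expectation.

**Total number of mistakes:** The good stages form an initial segment, since mistakes accumulate while N decreases. Suppose they make e mistakes in total. If some stage is not good, the first such stage has $N<10e$, so fewer than $10e$ further mistakes are possible. If all stages are good, the final step adds at most $C_*/\mu^2$. In either case,
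$$|\hat T\triangle T|\le11e+C_*/\mu^2.$$
Taking expectations and using (7) proves the upper bound of Theorem 3. ∎

## 5. Lower Bounds

All instances in this section have uniform noise. We give the algorithm every record, which can only help it.

**Theorem 1.** Start from the order $1\succ\dots\succ n$ and exchange items K and $K+1$ with probability 1/2. Only the record of that pair depends on the exchange. The Bayes error is therefore $q_m$.

**Theorem 2.** Independently exchange each pair $(2i-1,2i)$ with probability 1/2, for $i\le\lceil K/2\rceil$. Each exchange affects only its own record, and the ordered top K items determine all the exchanges. The Bayes error is
$$1-(1-q_m)^{\lceil K/2\rceil}\ge1-e^{-Kq_m/2}\ge\tfrac13\min\{1,Kq_m\}.$$

**Theorem 3.** We use Assouad's method. Let $s=\min\{\bar K,\lfloor1/(100m\Delta)\rfloor\}\ge1$. For each $i\in[s]$, independently exchange items $K-s+i$ and $K+i$ with probability 1/2.

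Two orders that differ in one exchange disagree on $2s-1$ pairs. Since $\gamma\le1/10$, one comparison of such a pair contributes Kullback–Leibler divergence
$$2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le10\Delta.$$
The two laws of the records thus have divergence at most $20sm\Delta\le1/5$. By Pinsker's inequality, their total variation distance is below 1/3.

Whether item $K+i$ belongs to T is determined by the i-th exchange. Any algorithm therefore misclassifies it with probability at least 1/3, averaged over the exchanges. Summing over i, some order has
$$\mathbb E|\hat T\triangle T|\ge s/3\ge c\min\{\bar K,1/(m\Delta)\}.\qquad∎$$

## References

Aiyer, S. and Shao, H. How many repeated pairwise comparisons are needed for ranking under heterogeneity? *arXiv:2610.10795*, 2026.

Balcan, M.-F., Bansal, N., Beygelzimer, A., Coppersmith, D., Langford, J., and Sorkin, G. B. Robust reductions from ranking to classification. *Machine Learning*, 72, 2008.

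Braverman, M. and Mossel, E. Noisy sorting without resampling. In *SODA*, 2008.

Braverman, M., Mao, J., and Weinberg, S. M. Parallel algorithms for select and partition with noisy comparisons. In *STOC*, 2016.

Brennan, M., Bresler, G., and Huleihel, W. Universality of computational lower bounds for submatrix detection. In *COLT*, 2019.

Christiano, P. Online local learning via semidefinite programming. In *STOC*, 2014.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

Geissmann, B., Leucci, S., Liu, C.-H., and Penna, P. An optimal sorting algorithm for persistent random comparison faults. *arXiv:2508.19785*, 2025.

Goldberger, M. and Rudi, N. Optimal top-k identification from pairwise comparisons. *arXiv:2607.08979*, 2026.

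Hazan, E., Kale, S., and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

Klein, R., Penninger, R., Sohler, C., and Woodruff, D. P. Tolerant algorithms. In *ESA*, 2011.

Mao, C., Weed, J., and Rigollet, P. Minimax rates and efficient algorithms for noisy sorting. In *ALT*, 2018.

Mohajer, S., Suh, C., and Elmahdy, A. Active learning for top-K rank aggregation from noisy comparisons. In *ICML*, 2017.

Ren, W., Liu, J., and Shroff, N. B. The sample complexity of best-k items selection from pairwise comparisons. In *ICML*, 2020.

Saad, E. M., Thuot, V., and Verzelen, N. The sampling complexity of Condorcet winner identification in dueling bandits. *arXiv:2603.15189*, 2026.
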